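# Gradient Push-Sum Economic Dispatch under I.I.D. Power-Law Delays: A Sharp Threshold at Tail Exponent One Quarter

Claude

*Autonomous unpublished manuscript*

***Abstract*—The gradient push-sum algorithm is known to solve the economic dispatch problem (EDP) over time-varying directed networks when communication delays are bounded. This paper asks how heavy-tailed random delays may be. The network is deterministic and uniformly jointly strongly connected, the costs are strictly convex and continuously differentiable, the step-size is of order $1/t$, and the message delays are independent and identically distributed. The unmodified algorithm solves the EDP almost surely whenever the mean delay is finite. If a delay of $k$ steps has probability of order $k^{-1-\alpha}$, it does so for every $\alpha>1/4$, although the mean is infinite for $\alpha\le1$. For $\alpha\le1/4$ it fails almost surely, provided that the optimal incremental cost is unique and some bus does not exactly cover its own demand at the optimum. The same exponent is the threshold for almost sure convergence of push-sum averaging. For every $\alpha>0$, the running averages of the generations converge to the optimum.**

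***Index Terms*—Distributed algorithm, economic dispatch, gradient push-sum method, heavy-tailed delays, time-varying networks.**

## I. Introduction

The economic dispatch problem (EDP) asks for the cheapest way to divide a demand among generators of limited capacity. Distributed algorithms solve it by letting the buses agree on an incremental cost [2], [3]. On directed networks this agreement can be reached with push-sum [4] and its gradient version [5]. Yang *et al.* [1] showed that gradient push-sum solves the EDP over time-varying directed networks with arbitrary bounded delays. They simulated random delays, and left open how the speed of convergence depends on the nature of the delays. For unbounded delays, the first question is whether the algorithm converges at all.

A delay bound is also assumed in [6]–[8]. The authors of [9] allow the intervals between communications to grow logarithmically. Independent packet losses, which running sums turn into geometrically distributed delays, are treated in [10], and random graphs in [11]. Much larger delays are understood for other algorithms. Polynomially growing delays are allowed for asynchronous gradient descent in [12], and any positive moment of the age of information suffices for the stochastic approximation schemes of [13].

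The last two results do not apply to push-sum, because a push-sum message removes weight from its sender and takes effect however late it arrives. When the mean delay is infinite, almost all of the weight is typically in transit, and one old message can outweigh all agents together. The contributions of this paper concern this regime. They hold for i.i.d. delays and step-sizes of order $1/t$, the choice used in the simulations of [1].

1) The algorithm solves the EDP almost surely for every delay law with finite mean, and for every power law with tail exponent $\alpha>1/4$ (Theorem 1). Messages sent in the first $t$ steps may thus be delayed by nearly $t^4$ steps.
2) For power laws with $\alpha\le1/4$, the mismatch between generation and demand almost surely does not tend to zero (Theorem 2). This holds on every admissible network and from every initial value, provided that the optimal incremental cost is unique and some bus has a nonzero net injection at the optimum. Push-sum averaging has the same threshold, with failure of positive probability.
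3) For power laws with $\alpha\le1/4$, errors above any fixed size occupy at most $t^{(1+\sqrt{1-4\alpha})/2+o(1)}$ of the first $t$ steps. Averaging the generations over time therefore recovers the optimum.

The following heuristic explains the value $1/4$. For $\alpha<1$, the agents hold weight of order $t^{\alpha-1}$ at time $t$. A message sent at time $s$ and delivered at time $t\gg s$ imposes its price for about $t/s$ steps. The slowest message sent during those steps carries the same price to time $(t/s)^{1/\alpha}$. The logarithms $\ell_k$ of the successive return times thus satisfy $\alpha\ell_{k+1}=\ell_k-\ell_{k-1}$, which has a positive increasing solution exactly when $\alpha\le1/4$. The same recursion underlies the ratio $4$ of doubling strategies in online computation [17].

The proofs borrow three known techniques: one-big-jump estimates from renewal theory with infinite mean (see [14]), the control of a random walk in a space-time random environment through the meetings of two walks (see [15]), and De Giorgi's iteration over level sets [16]. All estimates needed from these areas are proved below.

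Section II fixes notation and Section III recalls the EDP. Section IV contains the results and proofs. Section V gives examples, and Section VI concludes.

## II. Preliminaries and Notations

The agents form the set $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. At time $t\in\mathbb Z_+$ they communicate over a deterministic digraph $\mathcal G(t)=(\mathcal V,\mathcal E(t))$ without self loops, in which agent $i$ has out-degree $d_i(t)$. The sequence is *uniformly jointly strongly connected* if, for some integer $T$, the union of any $T$ consecutive graphs is strongly connected.

*Notations:* We write $z_+=\max\{z,0\}$. Intervals of time contain integers only. The positive constants $c$ and $C$ may change from line to line. They may depend on the problem data, on $N$, $T$ and the delay law, and on fixed parameters such as $q$ and $\varepsilon$, but not on time. In almost sure (a.s.) statements, the constants in $O(\cdot)$ and the meaning of "large $t$" may be random. The bound $f(t)\le t^{\beta+o(1)}$ means that $f(t)=O(t^{\beta+\varepsilon})$ for every $\varepsilon>0$.

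## III. Problem Formulation and Lagrangian-based Approach

### A. Formulation of EDP

Given local demands $D_i$ with total $D$, the EDP is

$$\min\ \sum_{i=1}^N C_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^N x_i=D,\qquad x_i\in X_i=[x_i^{\min},x_i^{\max}].\tag{1}$$

A bus without a generator has $X_i=\{0\}$.

*Assumption 1:* Problem (1) is feasible, and each $C_i$ is strictly convex and continuously differentiable on $X_i$.

The unique solution is denoted by $(x_1^*,\dots,x_N^*)$.

### B. Optimal Incremental Costs

For a price $\lambda\in\mathbb R$, let $\hat x_i(\lambda)$ minimize $C_i(x)-\lambda x$ over $X_i$, and put

$$g_i(\lambda)=\hat x_i(\lambda)-D_i,\qquad F(\lambda)=\sum_i g_i(\lambda).$$

Each $g_i$ is continuous and nondecreasing, and $|g_i|\le B$ for some $B$. The optimal incremental costs form the nonempty closed interval $\Lambda^*=F^{-1}(0)$, on which $\hat x_i=x_i^*$.

## IV. Main Results

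### A. Gradient Push-Sum Algorithm with Random Delays

A *slot* is a pair $u=(i,t)$, and its time is $t_u=t$. We write $y(u)$ or $y_i(t)$ interchangeably, and likewise for the other variables. Initially $y_i(0)=1$ and $v_i(0)$ is arbitrary.

Slot $(i,t)$ emits $d_i(t)+1$ *packets* $e$, with sending time $t_e=t$, each carrying

$$v_e=\frac{v_i(t)}{d_i(t)+1},\qquad y_e=\frac{y_i(t)}{d_i(t)+1}.$$

One packet is retained. It has transit time $\xi_e=1$ and arrives at $(i,t+1)$. The others are *messages*, one for each out-neighbor $j$. A message with delay $\tau_e\in\mathbb Z_+$ has transit time $\xi_e=\tau_e+1$ and arrives at $(j,t+\xi_e)$. Write $e\to u$ if $e$ arrives at $u$. The update at $u=(i,t)$, $t\ge1$, is

$$w(u)=\sum_{e\to u}v_e,\qquad y(u)=\sum_{e\to u}y_e,\qquad\lambda(u)=\frac{w(u)}{y(u)},\tag{2a}$$

$$x_i(t)=\hat x_i(\lambda(u)),\qquad v(u)=w(u)-\gamma(t)g_i(\lambda(u)).\tag{2b}$$

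This is the algorithm of [1], with each message delivered exactly once, as in the augmented system analyzed there. We consider two modes.

- In *dispatch mode*, $c/t\le\gamma(t)\le C/t$.
- In *averaging mode*, $\gamma\equiv0$, so (2) is plain push-sum. In this mode we set $\Lambda^*=\{\bar v\}$, where $\bar v=N^{-1}\sum_iv_i(0)$.

*Assumption 2:* The sequence $\mathcal G(t)$ is uniformly jointly strongly connected.

*Assumption 3:* The transit times of the messages are independent copies of a random positive integer $\xi$, and one of the following holds.

(a) $\mathbb E\xi<\infty$. In this case we set $\alpha=1$.

(b) For some $\alpha\in(0,1]$, we have $ck^{-1-\alpha}\le\mathbb P(\xi=k)\le Ck^{-1-\alpha}$ for all large $k$.

Power laws with tail exponent above one fall under (a). The truncated mean $m(r)=\mathbb E\min\{\xi,r\}$ is bounded under (a). Under (b) it has order $r^{1-\alpha}$ if $\alpha<1$, and order $\log r$ if $\alpha=1$.

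The outgoing price of a slot is $\mu(u)=v(u)/y(u)$, and its packets carry the price $\mu_e=\mu(u)$. By (2b),

$$|\mu(u)-\lambda(u)|\le B\gamma(t_u)/y(u).\tag{3}$$

A packet is *open* at time $s$ if $t_e\le s<t_e+\xi_e$. The open packets always have total weight $N$.

We order the messages by sending time, breaking ties in a fixed way. The contents of a message are determined by the delays of earlier messages. A delay is called *fresh* if it has its original law and is independent of everything revealed so far.

### B. Propagation of the Weights

Given the delays, consider the walk that leaves each slot along one of its packets, chosen uniformly. Each possible step has probability at least $1/N$. We use $P_u,E_u$ for this walk started at $u$, and $\mathbb P,\mathbb E$ for the delays. For an interval $J$, let

$$G(u,u')=P_u(\text{visit }u'),\qquad h_J(u)=P_u(\text{visit a slot with time in }J).$$

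Then $y(u)=\sum_jG((j,0),u)$.

Assumptions 2 and 3 are in force throughout this subsection. Every agent has an out-link in any $T$ consecutive steps. Hence the time $H$ that a walk waits before taking its next message is at least $kT$ with probability at most $2^{-k}$. If $\alpha<1$ and $\xi$ is fresh, the time $\zeta=\xi+H$ between successive departures therefore satisfies

$$ck^{-\alpha}\le\Pr(\zeta\ge k)\le Ck^{-\alpha},\qquad k\ge1.\tag{4}$$

*Lemma 1:* Let $q\ge1$.

(a) The number $n_r$ of slots visited during $[t_u,t_u+r]$, $r\ge1$, satisfies $\mathbb EE_un_r^q\le Cr^{\alpha q}$. Moreover, a.s., for each $\varepsilon>0$ and large $t$, we have $E_un_r\le t^\varepsilon r^\alpha$ for all $t_u,r\le t$.

(b) Except with probability $Ce^{-q\ell}$, every slot at a given time $s$ has a path of packets to every slot at time $s+\ell$.

*Proof:* (a) The case $\alpha=1$ is trivial. If $\alpha<1$, any $T$ successive steps include a message with $\xi>r$ with conditional probability at least $cr^{-\alpha}$. So $n_r/r^\alpha$ has an exponential tail. The second claim follows from the inequalities of Jensen and Markov and the Borel–Cantelli lemma.

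(b) Use $N-1$ phases of length $n=\lfloor\ell/(N-1)\rfloor$. For each nonempty proper set $S\subset\mathcal V$, at least $\lfloor n/(2T)\rfloor$ messages go from $S$ to its complement in the first half of a phase. They all miss the end of the phase with probability at most $\mathbb P(\xi>n/2)^{\lfloor n/(2T)\rfloor}\le Ce^{-q\ell}$. If this happens for no set and no phase, the set of reached agents grows in every phase until it equals $\mathcal V$. ■

*Lemma 2:* Let $J=[b,b+L)$ and $t_u=b-r$, with $r\ge0$ and $L\ge1$. For each $q\ge1$,

$$\mathbb E\,h_J(u)^{-q}\le C\big(m(r+L)/m(L)\big)^C.$$

*Proof:* Let $U(n)$ be the maximum of $\mathbb Eh_J^{-q}$ over the slots at time $b+L-n$. Then $U(n)=1$ for $1\le n\le L$.

Let $n>L$, and consider such a slot with out-degree $d$. The value of $h_J$ there is the average of its values at the $d+1$ arrival slots. If no message has $\xi\ge n$, apply the convexity of $z^{-q}$. Otherwise use only the retained packet. The values of $h_J$ at later slots are independent of the present delays, so the expectation is at most

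$$\frac{U(n-1)+d\,\mathbb E[U(n-\xi);\xi<n]}{d+1}+dN^q\,\mathbb P(\xi\ge n)\,U(n-1).\tag{5}$$

Under Assumption 3(a), this gives $U(n)\le\prod_k(1+N^{q+1}\mathbb P(\xi\ge k))<\infty$.

Under Assumption 3(b), let $\Phi(n)=(m(n+L)/m(L))^p$ with $p\ge1$, and put

$$z=\frac{p\,\mathbb P(\xi\ge n+L)}{m(n+L)}\le\frac pn.$$

Since $m(n+L)-m(n+L-k)\ge k\,\mathbb P(\xi\ge n+L)$, we have $\Phi(n-k)\le e^{-zk}\Phi(n)$. Hence

$$\mathbb E\Big[\frac{\Phi(n-\xi)}{\Phi(n)};\xi<n\Big]\le\mathbb Ee^{-z\min\{\xi,n/p\}}\le1-\frac z2m(n/p)\le1-cp^\alpha\,\mathbb P(\xi\ge n)$$

for $n\ge n_0(p)$, with $c$ independent of $p$. Choose $p$ with $cp^\alpha\ge2N^{q+1}$. Retained packets give $U(n)\le N^{qn_0}$ for $n\le n_0$. Induction with (5) then gives $U(n)\le N^{qn_0}\Phi(n)$ for all $n$. ■

For $\alpha<1$, the exponent in Lemma 2 is too large to be useful over long distances. The next two lemmas give the sharp exponent.

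*Lemma 3:* Let $\alpha<1$. There is $\kappa\in(0,\alpha)$ with the following property. Take two walks that are independent given the delays and start at times at least $s$. Averaged over walks and delays, the number of messages sent in $[s,s+R]$, $R\ge1$, that both walks take is at most $CR^\kappa$.

*Proof:* Describe each walk by the next message it takes, and let $\delta\ge0$ be the gap between the two sending times. If the two messages coincide, advance both walks to their following messages. Otherwise advance the walk with the earlier sending time, breaking ties arbitrarily. Stop when a sending time exceeds $s+R$. We may assume that this is not so initially.

A message over which one walk is advanced alone is never taken by the other. Thus every revealed delay is fresh, and every shared message in question causes a joint advance.

For $\delta\ge1$, (4) gives

$$E|\delta-\zeta|^\kappa-\delta^\kappa\ge E(\zeta-\delta)_+^\kappa-\delta^{\kappa-1}E\min\{\zeta,\delta\}\ge\delta^{\kappa-\alpha}\Big(\frac{c\kappa}{\alpha-\kappa}-C\Big),$$

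with $c,C$ independent of $\kappa$. Fix $\kappa$ so close to $\alpha$ that this is nonnegative. Then $\delta^\kappa$ is a submartingale.

In a joint advance both walks arrive at the same slot. At the first time that their agent has out-degree $d\ge1$, exactly one of them leaves with probability $2d/(d+1)^2\ge1/N$. Each joint advance therefore increases $\delta^\kappa$ by at least $1/N$ in expectation. So the expected number of shared messages is at most $N$ times the final expectation of $\delta^\kappa$.

The final gap is at most $R$ plus the largest $\zeta$ revealed. By Lemma 1(a), the expected number of advances is at most $CR^\alpha$, and each has $E[\zeta^\kappa;\zeta>R]\le CR^{\kappa-\alpha}$. The final expectation is thus at most $CR^\kappa$. ■

*Lemma 4:* Let $\alpha<1$, $J=[b,b+L)$, $2\le L\le R$ and $0\le b-t_u\le R$. For each $q\ge1$, except with probability $CL^{-q}$,

$$h_J(u)\ge c\Big(\frac{\log L}{\log R}\Big)^C\Big(\frac LR\Big)^{1-\alpha}.$$

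*Proof:* We may assume that $L$ is large. Suppose first that $L\ge R^{1-\eta}$, where $\eta>0$ is small and independent of $q$.

Let $S_n$ be the partial sums of independent copies of $\xi$. For $n\le ck^\alpha$ we have $\mathbb P(S_{n-1}\ge k/2)\le2nm(k)/k\le1/2$. Considering paths with one jump larger than $k/2$ gives, for large $k$,

$$\sum_n\mathbb P(S_n=k)\ge\sum_{n\le ck^\alpha}\frac n2\min_{k/2\le j\le k}\mathbb P(\xi=j)\ge ck^{\alpha-1}.$$

Given that the sequence meets an interval of length at most $L$, it does so at most $1/\mathbb P(\xi\ge L)\le CL^\alpha$ times on average. Hence $t_u+S_n$ meets the middle third of $J$ with probability at least $c(L/R)^{1-\alpha}$.

Choose a $C/L$-Lipschitz function $\chi$ with values in $[0,1]$ that equals one on this middle third and vanishes outside $J$. Put

$$\varphi(s)=\mathbb E\sup_{n\ge0}\chi(s+S_n).$$

Then $\varphi$ is $C/L$-Lipschitz, vanishes for $s\ge b+L$, and satisfies $\varphi(s)=\mathbb E\varphi(s+\xi)$ for $s<b$. For $t_u\le s\le b$, let $M_s$ be the $E_u$-expectation of $\varphi$ at the first visited time that is at least $s$. Then

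$$M_{t_u}\ge c(L/R)^{1-\alpha}\ge cR^{-\eta},\qquad M_b\le h_J(u).$$

The variable $M_s$ is determined by the delays of messages sent before $s$. With $\pi_e=P_u(\text{take }e)$,

$$M_{s+1}-M_s=\sum_{e:\,t_e=s}\pi_e\big(\varphi(s+\xi_e)-\varphi(s)\big).$$

A message contributes a martingale difference with conditional variance at most $\pi_e^2\,\mathbb E\min\{1,C\xi/L\}^2\le C\pi_e^2L^{-\alpha}$. A retained packet contributes at most $C\pi_e/L$ in absolute value.

The sum of $\pi_e^2$ over messages is the expected number of messages shared by two walks, and the delays after any stopping time $\sigma$ are fresh. Lemma 3, Lemma 1(a) and Doob's inequality therefore give, conditionally on the past,

$$\mathbb E\sup_{\sigma\le s\le b}|M_s-M_\sigma|\le C(R^\kappa L^{-\alpha})^{1/2}+CR^\alpha/L\le CR^{-3\eta}$$

if $\eta$ is small enough.

Let $\sigma_0=t_u$, and let $\sigma_{k+1}$ be the first later time at which $M$ differs from $M_{\sigma_k}$ by more than $R^{-2\eta}$. Then $\sigma_k$ exists with probability at most $(CR^{-\eta})^k$. Because of the retained packets, $M_{s+1}\ge M_s/N-C/L$ always holds. So if $\sigma_k$ does not exist,

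$$M_b\ge N^{-k}M_{t_u}-2kR^{-2\eta}\ge c(L/R)^{1-\alpha}.$$

A fixed $k\ge(q+2)/\eta$ makes the exceptional probability at most $CR^{-q-2}$.

For general $L$, put $R_0=2R$, $R_{j+1}=\max\{L,\lceil R_j^{1-\eta}\rceil\}$ and $J_j=[b+L-R_j,b+L)$. The intervals reach $J$ after at most $C+C\log(\log R/\log L)$ stages. By the first case, except with probability $CR_j^{-q-1}$, every slot in $J_j$ has $h_{J_{j+1}}\ge c(R_{j+1}/R_j)^{1-\alpha}$. Multiply these bounds and sum the exceptional probabilities. ■

For $t\in\mathcal T=\{4^k:k\ge0\}$, let $L_t$ be the largest power of two not exceeding $t^{\alpha/4}$. Divide $(t,4t]$ into *blocks* of length $L_t$, and call those in $(2t,4t]$ *late*. Call a slot with time in $(t,2t]$ *good* if, for every family containing at least a third of the late blocks, the walk from that slot visits the family with probability at least $c_0$. The constant $c_0>0$ is fixed in (d) below.

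*Proposition 1:* Write $r=t_{u'}-t_u$.

(a) A.s., for each $\varepsilon>0$ and large $t$, we have $G(u,u')\ge t^{-\varepsilon}r^{\alpha-1}$ whenever $t_{u'}\le t$ and $r\ge t^\varepsilon$. In particular, by (3),

$$y_i(t)\ge t^{\alpha-1-o(1)},\qquad|\mu_i(t)-\lambda_i(t)|\le t^{-\alpha+o(1)}.\tag{6}$$

(b) If $\alpha<1$ and $r\ge2$, then $G(u,u')\ge r^{\alpha-1}e^{-C\sqrt{\log r}}$ except with probability $C/\log r$.

(c) A.s., for each $\varepsilon>0$ and large $t$, the following holds for every set $A$ of slots with times at most $t$. The walk from any $u\in A$ visits on average at most $t^\varepsilon|A|^\alpha$ slots before it first leaves $A$.

(d) If $c_0$ is small and $t\in\mathcal T$ is large, each slot with time in $(t,2t]$ is good with probability at least $3/4$.

*Proof:* (a) Let $\ell=\lceil\varepsilon\log t/(4\log N)\rceil$ and $s=t_{u'}-\ell$. By Lemma 1(b), except with probability $Ct^{-4}$, the walk from every slot at time $s$ reaches $u'$ with probability at least $N^{-\ell}\ge ct^{-\varepsilon/4}$.

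By Lemma 2 with $q=12/\varepsilon$, a slot at time $s-k$ has $h_{\{s\}}\ge t^{-\varepsilon/2}$ except with probability $Ct^{-6}m(k+1)^C$. If $\alpha=1$, apply this to $u$. If $\alpha<1$, take $L=\lceil t^\theta\rceil$ with $0<\theta<\varepsilon$ so small that $L^{C+1}\le t$, and apply it to all slots in $J=(s-L,s]$. Lemma 4 gives $h_J(u)\ge cr^{\alpha-1}$ except with probability $Ct^{-4}$.

In both cases the bound on $G(u,u')$ fails with probability at most $Ct^{-4}$. There are at most $Ct^2$ pairs of slots, so the Borel–Cantelli lemma applies.

(b) Take $L=\lceil\sqrt{\log r}\rceil$ and $J=[t_{u'}-2L,t_{u'}-L)$. Apply Lemma 4 with $q=2$ to reach $J$. By Lemma 1(b), except with probability $Ce^{-L}$, the walk from every slot in $J$ reaches $u'$ with probability at least $N^{-2L}$.

(c) Let $k=|A|+\lceil t^{2\varepsilon}\rceil$. At least $k$ slots with times in $[t_u+k,t_u+2k)$ lie outside $A$. By (a), the walk visits at least $ct^{-\varepsilon}k^\alpha$ of them on average. By Lemma 1(a), it visits on average at most $Ct^\varepsilon k^\alpha$ slots within $2k$ time steps of any starting slot. It therefore leaves $A$ within $2k$ time steps with probability at least $ct^{-2\varepsilon}$. Repeating this trial gives the bound $Ct^{3\varepsilon}k^\alpha$, and $\varepsilon$ is arbitrary.

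(d) Put $L=L_t$, $n=2t/L$ and $p=(L/t)^{1-\alpha}$. For small $c_1$, each late block has $h_J(u)<c_1p$ with probability at most $1/48$. This follows from Lemma 4 if $\alpha<1$, and from Lemma 2 if $\alpha=1$. So, with probability at least $7/8$, at most $n/6$ late blocks have this defect.

Let $\nu$ be the number of late blocks visited. We claim that $\mathbb EE_u\nu^2\le C(np)^2$. This is trivial for $\alpha=1$. For $\alpha<1$, let $k$ be the number of messages that the walk takes within $L$ time steps of a given slot. Taking expectations in $L\le H+\sum_{j\le k}\min\{\zeta_j,L\}$ shows that $k$ has mean at least $cL^\alpha$. At most one of these messages has $\xi>4t$, so one does with probability at least $c(L/t)^\alpha$. Each such trial meets at most two blocks. Thus $\nu/2$ is dominated by a geometric variable of mean $C(t/L)^\alpha$, which proves the claim.

With probability at least $7/8$ we then have $E_u\nu^2\le8C(np)^2$. When both events occur, the Cauchy–Schwarz inequality shows that any third of the late blocks is visited with probability at least $(c_1np/6)^2/(8C(np)^2)=:c_0$. ■

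### C. Robustness to Unbounded Delays

*Theorem 1:* Under Assumptions 1–3, in either mode and for any initial values, the following hold almost surely.

(i) If $\alpha>1/4$, then $\operatorname{dist}(\lambda_i(t),\Lambda^*)\to0$ for all $i$. Thus $x_i(t)\to x_i^*$ in dispatch mode, and $\lambda_i(t)\to\bar v$ in averaging mode.

(ii) If $\alpha\le1/4$, then for each $\delta>0$ the number of times $s\le t$ with $\max_i\operatorname{dist}(\lambda_i(s),\Lambda^*)>\delta$ is at most $t^{(1+\sqrt{1-4\alpha})/2+o(1)}$. Thus $t^{-1}\sum_{s=1}^tx_i(s)\to x_i^*$ in dispatch mode.

*Proof:* We bound the prices above a level $a>\sup\Lambda^*$. Lower levels are handled by changing the signs of all prices and replacing $g_i(\lambda)$ by $-g_i(-\lambda)$. The statements about $x_i$ then follow from the boundedness and uniform continuity of $\hat x_i$. Throughout, $t\in\mathcal T$ is large.

*Step 1: Prices are nearly constant on most blocks.* Let $p(\lambda)$ be $(\lambda-l)_+$, $(l-\lambda)_+$ or $\lambda-l$ for some $l\in\mathbb R$, and let $\psi=p^2$. In each case

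$$(p(\mu)-p(\lambda))^2\le\psi(\mu)-\psi(\lambda)-\psi'(\lambda)(\mu-\lambda)\le(\mu-\lambda)^2.\tag{7}$$

Define the energy and the dissipation by

$$W(s)=\sum_{e\text{ open at }s}y_e\psi(\mu_e),\qquad\Delta(u)=\sum_{e\to u}y_e\psi(\mu_e)-y(u)\psi(\lambda(u)).$$

Let $\mathcal D(s,s']$ be the sum of $\Delta$ over the slots with times in $(s,s']$. Then

$$W(s)-W(s-1)=\sum_{t_u=s}\Big(-\Delta(u)+y(u)\big[\psi(\mu(u))-\psi(\lambda(u))\big]\Big).\tag{8}$$

By (7), $\Delta(u)\ge y_e\big(p(\mu_e)-p(\lambda(u))\big)^2$ whenever $e\to u$.

Let $o_J$ be the oscillation of $p(\lambda(u))$ over all slots of a block $J$. By Lemma 1(b) and the Borel–Cantelli lemma, these slots can all be reached from one slot lying $L_t$ steps before the block. The paths have at most $2L_t$ packets. By (6), each of these packets has weight at least $y_*=t^{11\alpha/12-1}$.

Along a packet $e\to u$, the value of $p(\lambda)$ changes by at most $\sqrt{\Delta(u)/y_*}+C/(ty_*)$. Apply the Cauchy–Schwarz inequality along the paths and sum over the blocks. This gives

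$$\frac{L_t}{t}\sum_Jo_J^2\le\frac{CL_t^2}{ty_*}\big(1+\mathcal D(t/2,4t]\big)\le t^{-\alpha/3}\big(1+\mathcal D(t/2,4t]\big).\tag{9}$$

*Step 2: Arriving energy is dissipated.* Call a packet *good* if it is open at $t$ and arrives at a good slot. Let $p$ be one of the two nonnegative choices. Suppose that $\psi(\mu(u))=0$ throughout at least a third of the late blocks. We claim that

$$c_0\sum_{e\text{ good}}y_e\psi(\mu_e)\le\sum_{t<t_u\le4t}\big[\Delta(u)+2B\gamma(t_u)p(\lambda(u))\big].\tag{10}$$

Let $f(u)$ be the probability that the walk from $u$ visits a zero of $\psi(\mu)$ by time $4t$. Put

$$k(u)=\sum_{e\to u}y_e\psi(\mu_e)-y(u)\psi(\mu(u)).$$

Wherever $\psi(\mu(u))\ne0$, the value $f(u)$ is the average of $f$ over the arrival slots of the packets of $u$. Summation by parts therefore gives

$$\sum_{t<t_u\le4t}k(u)f(u)=\sum_{e\text{ open at }t}y_e\psi(\mu_e)\,f(\text{arrival slot of }e).$$

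By convexity, $k(u)$ is at most the bracket in (10). Since $0\le f\le1$, and $f\ge c_0$ at good slots, (10) follows.

*Step 3: The energy decays polynomially.* In both modes we find $X(t)\in[0,W(t)]$ such that

$$W(4t)\le W(t)-cX(t)+O(t^{-\alpha/6}).\tag{11}$$

In dispatch mode, take $p=(\lambda-a)_+$. Let $Q(s)=\max_ip(\lambda_i(s))$, and let $\Gamma(t)=\sum_{t<s\le4t}\gamma(s)Q(s)$. For $s$ in a block $J$, the monotonicity of $g_i$ gives

$$\sum_ig_i(\lambda_i(s))p(\lambda_i(s))\ge\sum_ig_i(a)p(\lambda_i(s))\ge F(a)Q(s)-NBo_J.$$

Here $F(a)>0$. Combining this with (6)–(9) yields

$$W(4t)+\mathcal D(t,4t]+2F(a)\Gamma(t)\le W(t)+Ct^{-\alpha/6}\big(1+\mathcal D(t/2,4t]\big).\tag{12}$$

Sum over large $t\in\mathcal T$ and absorb the dissipation terms into the left side. It follows that the total dissipation is finite, that $W(t)$ is bounded, and that $\Gamma(t)\to0$.

The same conclusions hold at a level $a'\in(\sup\Lambda^*,a)$. Put $\delta=(a-a')/4$. A block on which some $\lambda(u)$ exceeds $a'+2\delta$ has, at level $a'$, either $o_J>\delta$ or $Q\ge\delta$ throughout. By (9) and $\Gamma(t)\to0$, the fraction of such blocks tends to zero. By (6), $\mu\le a$ on all other blocks. So (10) applies at level $a$. Together with (12), it gives (11) for

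$$X(t)=\sum_{e\text{ good}}y_e\psi(\mu_e).$$

In averaging mode, take $p=\lambda-\bar v$. Now $\mu=\lambda$ and $W(t)-W(4t)=\mathcal D(t,4t]$, so the total dissipation is finite. Let $l$ be a median of the values of $\lambda_1$ at the first times of the late blocks, and put $\delta=t^{-\alpha/12}$. By (9), at least a third of the late blocks have $\lambda\le l+\delta$ throughout, and at least a third have $\lambda\ge l-\delta$ throughout.

Apply (10) to $\psi_+=(\lambda-l-\delta)_+^2$ and to $\psi_-=(l-\delta-\lambda)_+^2$. Since $\psi-\psi_+-\psi_-$ is convex, their two dissipations sum to at most that of $\psi$. Hence

$$\mathcal D(t,4t]\ge\frac{c_0}{2}\sum_{e\text{ good}}y_e(\mu_e-l)^2-C\delta^2.$$

This gives (11) for

$$X(t)=\frac1{2N}\sum_{e,e'\text{ good}}y_ey_{e'}(\mu_e-\mu_{e'})^2\le\sum_{e\text{ good}}y_e(\mu_e-l)^2.$$

The same double sum over all open packets equals $W(t)$, because their weighted mean price is $\bar v$.

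We now exploit (11) in both modes. Let $\mathcal H_t$ record which messages have arrived by time $t$, and when. It determines the open packets and their contents, and $X(t)$ is $\mathcal H_{4t}$-measurable. A.s., for large $t$, any two open packets both arrive by time $2t$ with $\mathcal H_t$-conditional probability at least $c$, for the following reasons.

- Under Assumption 3(b), the remaining transit times are conditionally independent, and $\mathbb P(\xi\le k+t\mid\xi>k)\ge c$ for $k\le t$.
- Under Assumption 3(a), some open packet arrives after $2t$ with probability at most $Ct\,\mathbb P(\xi>t)$. This is summable over $\mathcal T$, so the conditional probabilities tend to zero a.s.

Goodness of a slot depends only on messages sent after $t$. By Proposition 1(d), any two slots are both good with probability at least $1/2$. Thus $\mathbb E[X(t)/W(t)\mid\mathcal H_t]\ge c$ for large $t$, where $0/0$ is read as $1$.

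By the strong law for bounded martingale differences, $\sum_{k/2\le j<k}X(4^j)/W(4^j)\ge ck$ for large $k$. Iterate (11) over this range of $j$, and then use (12). For a deterministic $\beta\in(0,1)$, we obtain

$$W(t)=O(t^{-\beta}),\qquad\text{and in dispatch mode}\quad\Gamma(t)=O(t^{-\beta}).\tag{13}$$

*Step 4: Iteration over levels.* For rational $b>a$, let $A_b$ be the set of slots with $\mu>b$. Put $z(u)=y(u)(\mu(u)-b)_+$ and $z_e=y_e(\mu_e-b)_+$. Define

$$Z_b(s)=\sum_{e\text{ open at }s}z_e,\qquad V_b(t)=\sum_{t<t_u\le4t}z(u),\qquad K_b(t)=\#\{u\in A_b:t<t_u\le4t\}.$$

The function $z$ vanishes outside $A_b$, and

$$z(u)\le\sum_{e\to u}z_e+B\gamma(t_u).\tag{14}$$

Unroll (14) inside $A_b$ and use Proposition 1(c). This gives the first of the bounds

$$V_b(t)\le\big(Z_b(t)+C\gamma(t)K_b(t)\big)K_b(t)^\alpha t^{o(1)},\qquad K_{b'}(t)\le V_b(t)\,t^{1-\alpha+o(1)}.\tag{15}$$

The second holds for $b'>b$ by (6). Also $V_{b'}\le V_b$.

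Say that $\omega\in(0,1)$ is *attained* if, a.s., for every rational $b>a$,

$$K_b(t)\le t^{1-\omega+o(1)},\qquad V_b(t)\le t^{\alpha-\omega+o(1)}.$$

The exponent $\beta$ is attained. Indeed, $Z_b(t)\le W(t)/(b-a)$, and in dispatch mode $K_b(t)\le Ct\,\Gamma(t)$ by (6). So in both modes the first factor in (15) is $O(t^{-\beta})$, and (15) gives both bounds.

Suppose that $\omega$ is attained. Membership of a slot in $A_b$ is decided before the delays of its messages are drawn. These delays, taken in order, are therefore i.i.d. A sum of $n$ of them is at most $n^{1/\alpha+o(1)}$ a.s., since $(\sum\xi_j)^q\le\sum\xi_j^q=O(n)$ for $0<q<\alpha$. Consequently,

$$\sum_{e\text{ leaves }A_b,\ t_e\le s}\xi_e\le s^{(1-\omega)/\alpha+o(1)}.\tag{16}$$

Assume in addition that $\omega\le1-\alpha$, so that $\alpha<1$. Uniformly over $s\in\mathcal T$ with $s\le t$, we have a.s.

$$\sum_{s<t_e\le4s}z_e\min\{\xi_e,t\}\le s^{\alpha-\omega}t^{1-\alpha+o(1)}.\tag{17}$$

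To see this, stop the sum before the total of the $z_e$ exceeds $t^\varepsilon s^{\alpha-\omega}$. For large $t$ this changes nothing. Each $z_e$ is known before $\xi_e$ is drawn, so the stopped sum has mean at most $t^\varepsilon s^{\alpha-\omega}m(t)$. It exceeds $t^\varepsilon$ times this bound with probability at most $t^{-\varepsilon}$, which is summable over the pairs $s\le t$ in $\mathcal T$.

By (14), $Z_b(4t)\le Z_b(t')+CK_b(t)/t$ for $t\le t'<2t$. Averaging over $t'$ gives

$$Z_b(4t)\le\frac1t\sum_{t_e<2t,\ t_e+\xi_e>t}z_e\min\{\xi_e,t\}+\frac{CK_b(t)}t.$$

By (16), a packet that leaves $A_b$ during $(s,4s]$ can arrive after $t$ only if $s\ge t^{\alpha/(1-\omega)-o(1)}$. Apply (17) to these $s$. The bound is largest at one end of their range, so

$$Z_b(t)\le t^{-\beta'+o(1)},\qquad\beta'=\min\Big\{\omega,\frac{\alpha(1-\alpha)}{1-\omega}\Big\}.$$

By (15), the exponent $\omega'=\alpha\omega+\beta'<1$ is attained. The gain is

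$$\omega'-\omega=\min\Big\{\alpha\omega,\ \frac{1-\alpha}{1-\omega}\big(\alpha-\omega(1-\omega)\big)\Big\}.\tag{18}$$

*Step 5: Conclusion.* Let $\alpha\le1/4$. The gain (18) is positive and continuous for $0<\omega<\omega_*=(1-\sqrt{1-4\alpha})/2$. Hence all exponents below $\omega_*$ are attained. Since $a>\sup\Lambda^*$ is arbitrary, this and (6) prove (ii).

Let $\alpha>1/4$. The gain is at least $\min\{\alpha\beta,(1-\alpha)(\alpha-1/4)\}$, so some $\omega>1-\alpha$ is attained after finitely many iterations. If $\alpha=1$, the exponent $\beta$ already qualifies.

The sum in (16) is then $o(s)$. So for every large $s$, there is a time in $[s/2,s]$ at which no packet from $A_b$ is open. At that time all open prices are at most $b$.

Update (2a) forms convex combinations of open prices. Therefore the maximum of $b$ and all open prices can rise only at a slot of $A_b$, and by (6) it then rises by at most $s^{-\alpha+o(1)}$. There are at most $s^{1-\omega+o(1)}$ such slots up to time $s$. Hence

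$$\lambda_i(s+1)\le b+s^{1-\omega-\alpha+o(1)}=b+o(1).$$

Letting $a$ and $b$ decrease to $\sup\Lambda^*$ proves (i). ■

*Remark 1:* The agents need no knowledge of $N$, $T$ or the delay law, and no time stamps. The running average in (ii) requires one more local variable and no further communication.

### D. Loss of Robustness at Exponent One Quarter

*Theorem 2:* Let Assumptions 1, 2 and 3(b) hold with $\alpha\le1/4$.

(i) In dispatch mode, suppose that $\Lambda^*=\{\lambda^*\}$ and that $x_j^*\ne D_j$ for some $j$. Then, for any initial values,

$$\limsup_{t\to\infty}\Big|\sum_ix_i(t)-D\Big|>0\quad\text{almost surely.}$$

(ii) In averaging mode, suppose that the $v_i(0)$ are not all equal. Then, with positive probability, none of the sequences $\lambda_i(t)$ converges.

*Proof:* We construct a chain of messages that brings one price back infinitely often.

*Step 1: Scales.* Fix a large integer $t$ and put $\varepsilon=10^{-3}$. For $k\ge0$, let

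$$\theta_k=(3/2)^k,\qquad\rho_k=t^{\varepsilon\theta_k},\qquad K_k=\big\lceil t^{2^{k+1}-\theta_k}\big\rceil.$$

For $k\ge1$, let

$$R_k=\big\lceil(K_{k-1}/\rho_k)^4\big\rceil,\qquad Y_k=\frac{(K_0\cdots K_{k-1})^{\alpha-1}}{\rho_1\cdots\rho_k}.$$

Summing the exponents gives $K_0\cdots K_k\le2R_k\rho_k^4t^{-\theta_k/3}$ and $\rho_1\cdots\rho_{k+1}\le\rho_k^5$. Also $K_k\le R_k$ and $5R_k\le R_{k+1}$. Since $\alpha\le1/4$,

$$\frac{R_k^{\alpha-1}}{Y_{k+1}}\le2\rho_k^9t^{-\theta_k/4},\qquad\mathbb P(R_k\le\xi\le2R_k)\ge\frac{c\rho_k}{K_{k-1}}.\tag{19}$$

The $k$th message $e_k$ will be sent by time $R_k$, will have weight at least $Y_k$, and will have price bounded by a fixed constant. It will be chosen as the first *candidate* with transit time in $[R_k,2R_k]$, where being a candidate depends only on earlier delays. Condition on the identity of $e_k$ and on the earlier delays. Its transit time then has the law of $\xi$ given $R_k\le\xi\le2R_k$, with point masses at most $C/R_k$, and all later delays are fresh.

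*Step 2: One link of the chain.* Condition in this way on $e=e_k$, and let $s_0$ be its arrival time. Call a time $s\in[s_0+K_k,s_0+2K_k)$ *clean* if every slot $u$ at time $s$ satisfies

$$y(u)\ge NY_{k+1},\qquad\max\{|\lambda(u)-\mu_e|,|\mu(u)-\mu_e|\}\le t^{-\theta_k/5}.\tag{20}$$

We show that each fixed offset $s-s_0$ is clean except with probability $C2^{-k}/\log t$.

We have $y(u)\ge Y_kG(u_0,u)$, where $u_0$ is the arrival slot of $e$. Since $\log K_k$ has order $2^k\log t$, we have $\sqrt{\log K_k}=o(\log\rho_{k+1})$ as $t\to\infty$, uniformly in $k$. Proposition 1(b) thus gives the first bound in (20), except with probability $C2^{-k}/\log t$.

For the second bound, let $G^e(u',u)$ be the probability that the walk from $u'$ reaches $u$ without taking $e$. Put

$$I(u)=\sum_{u'}\frac{G^e(u',u)}{1+t_{u'}}.$$

The quantity $v-\mu_ey$ is transported linearly by the packets. Its sources are the initial values and the gradient terms, and they have size at most $C/(1+t_{u'})$. The message $e$ carries none of this quantity. Therefore

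$$|v(u)-\mu_ey(u)|+|w(u)-\mu_ey(u)|\le CI(u).$$

By Lemma 1(a), the sum of $I$ over the slots with times in $(t_e,5R_k]$ has conditional mean at most $CR_k^\alpha\log R_k$. The function $I$ is independent of $\xi_e$. At a fixed offset from $s_0$, it therefore has mean at most $CR_k^{\alpha-1}\log R_k$. So $I(u)\le\rho_kR_k^{\alpha-1}$ except with probability $C\log R_k/\rho_k\le C2^{-k}/\log t$.

Now divide by $y(u)$ and use (19). Both price differences are at most $C\rho_k^{10}t^{-\theta_k/4}\le t^{-\theta_k/5}$, as required.

By Markov's inequality, except with probability $C2^{-k}/\log t$, at most $K_k/(4T)$ times of the window are not clean. At least $K_k/(2T)$ messages are then sent at clean times. Take the messages sent at clean times as the candidates for $e_{k+1}$. By (19), the probability that so many candidates occur and none has transit time in $[R_{k+1},2R_{k+1}]$ is at most $e^{-c\rho_{k+1}}$.

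The exceptional probabilities sum over $k$ to $o(1)$ as $t\to\infty$. The price errors sum to at most $2t^{-0.3}$, so the prices of the chain stay bounded. Thus, conditionally on the existence of $e_1$, with probability $1-o(1)$,

$$\max_i|\lambda_i(s)-\mu_{e_1}|\le2t^{-0.3}\quad\text{for infinitely many }s.\tag{21}$$

*Step 3: Starting the chain in dispatch mode.* The candidates for $e_1$ are the messages sent by time $t$ with

$$y_e\ge Y_1=t^{\alpha-1-3\varepsilon/2},\qquad t^{-0.26}\le|\mu_e-\lambda^*|\le1.$$

We claim that, a.s., there are at least $ct$ of them for large $t$.

Put $z=v-\lambda^*y$, for slots and for packets. Let $s<s'$ be consecutive times in $[t/2,t]$ at which agent $j$ has an out-link. There are at least $ct$ such pairs, and

$$z_j(s')=\frac{z_j(s)}{d_j(s)+1}+\sum_ez_e-\sum_{s<r\le s'}\gamma(r)g_j(\lambda_j(r)),$$

where the first sum runs over the messages reaching $j$ during $(s,s']$.

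We have $g_j(\lambda^*)\ne0$. By Theorem 1(ii), the last sum therefore has absolute value at least $c/t$ for all but $o(t)$ pairs. At most $Ct$ messages are sent by time $t$, so for at least half of the pairs the first sum has at most $C$ terms. For a pair with both properties, some message sent by $j$ at time $s$ or $s'$, or received by $j$ during $(s,s']$, has $|z_e|\ge c/t$. Each message serves at most two pairs. Hence at least $ct$ messages have $|z_e|\ge c/t$.

By Lemma 1(a), the messages sent by time $t$ have total weight at most $t^{\alpha+o(1)}$. So only $o(t)$ of them have $y_e>t^{\alpha-1+\varepsilon}$. By Theorem 1(ii) and (6), only $o(t)$ have $|\mu_e-\lambda^*|>1$, and all have $y_e\ge Y_1$. After removing these exceptions, at least $ct$ messages remain, and each satisfies

$$|\mu_e-\lambda^*|=|z_e|/y_e\ge ct^{-\alpha-\varepsilon}\ge t^{-0.26}.$$

This proves the claim.

By (19), $e_1$ exists with probability $1-o(1)$. If (21) holds, then infinitely often all prices lie on the same side of $\lambda^*$, at distance at least $\delta=t^{-0.26}/2$ from it. At these times,

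$$\Big|\sum_ix_i(s)-D\Big|\ge\min\{F(\lambda^*+\delta),-F(\lambda^*-\delta)\}>0.$$

So the event in (i) has probability $1-o(1)$. It does not depend on the parameter $t$, and therefore has probability one.

*Step 4: Starting the chain in averaging mode.* Choose $j$ with $v_j(0)\ne\bar v$. With positive probability, $j$ receives nothing up to the time of its first message. That message then has price $v_j(0)$ and weight at least $1/N$, and we make it the only candidate. For a fixed large $t$, the message $e_1$ exists and (21) holds with positive probability. Each $\lambda_i$ then has a cluster point different from $\bar v$. By Theorem 1(ii), $\bar v$ is also a cluster point. ■

*Remark 2:* The condition $x_j^*\ne D_j$ cannot simply be dropped. If $x_i^*=D_i$ and $v_i(0)=\lambda^*$ for all $i$, no price ever changes. Likewise, the probability in (ii) need not be one. If $\mathcal G(0)$ is complete and none of its messages is delayed, push-sum is exact from time one.

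## V. Case Studies

The following examples are analytical and involve no simulation.

### A. A Time-Varying Network with Pareto Delays

Consider the four-generator system of [1, Sec. V-B], which switches among three graphs and uses $\gamma(t)=0.01/t$. All generators lie strictly inside their limits at the optimum, so the optimal incremental cost is unique. Also $x_1^*\approx577$ MW, while $D_1=500$ MW.

Let $\mathbb P(\tau\ge k)=(k+1)^{-\alpha}$. For $\alpha=0.3$, the generations converge to the optimum a.s. For $\alpha=0.2$, the mismatch a.s. fails to tend to zero. It nevertheless exceeds any fixed tolerance at only $O(t^{0.73})$ of the first $t$ steps.

### B. An Irregular Delay Law

This example shows that Assumption 3(b) cannot be replaced by a moment condition of order below one. Let $n_1=2$ and $n_j=2^{n_{j-1}}$. For $j\ge2$, let $\mathbb P(\xi=n_j)$ be proportional to $n_{j-1}^3/n_j$. Then $\mathbb E\xi^q<\infty$ for every $q<1$.

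Take two agents that send to each other at even times only. Let $C_i(x)=x^2/2$ on $[0,2]$, $D_1=0$ and $D_2=2$, so that $\lambda^*=x_1^*=1$. No message arrives at an odd time. Hence, for even $t\ge2$,

$$\lambda_1(t+1)=\lambda_1(t)-\gamma(t)x_1(t)/y_1(t).$$

Convergence of $x_1(t)$ to $1$ would thus force $\gamma(t)/y_1(t)\to0$ along even times.

Now let $t=n_j/2$. A walk from time zero that visits time $t$ has made at least $t/n_{j-1}$ steps without a transit time $n_j$. Each pair of steps includes such a transit time with conditional probability at least $cn_{j-1}^3/n_j$. So $\mathbb Ey_1(t)\le Ce^{-cn_{j-1}^2}$, whereas $\gamma(t)\ge c2^{-n_{j-1}}$. By the Borel–Cantelli lemma, $\gamma(t)/y_1(t)\to\infty$ along these times, and the algorithm fails a.s.

Together with Theorem 1, this shows that the first moment is the lowest moment that guarantees convergence of the dispatch for arbitrary i.i.d. delays.

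## VI. Conclusions

With step-sizes of order $1/t$, gradient push-sum solves the EDP under all i.i.d. delays of finite mean, and under power-law delays of tail exponent above $1/4$. At and below $1/4$, old prices return forever on the instances covered by Theorem 2, although time averaging still recovers the optimal dispatch. The threshold does not depend on the size of the network or its switching sequence, and it also governs push-sum averaging. Step-sizes of other orders, and delays that are dependent or have link-specific laws, are not covered here. It also remains open whether the exponent in Theorem 1(ii) is sharp.
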